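\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Avg}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\In}{in}

\begin{document}
\title{On the Approximate Extension Complexity\\ of the Spanning Tree Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The classical extended formulations of the Spanning Tree polytope of a graph with $n$ nodes and $m$ edges have size $O(mn)$. For complete graphs this was recently shown to be optimal up to logarithmic factors, although the rectangle covering number is only $\Theta(n^2\log n)$.

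  We show that the extra factor of~$n$ is needed only for very high accuracy. For every $\gamma>0$ there is an $\eta>0$ and an explicit relaxation with $2m+O(n^{1+\gamma})$ inequalities which enforces all subtour inequalities up to a factor of $1+n^{-\eta}$. It approximates Maximum Spanning Tree within that factor for all nonnegative weights. For Minimum Spanning Tree we give a random relaxation of size $2^{O(1/\eps)}\,m\log^4 n$, drawn without looking at the costs. For each fixed nonnegative cost vector, its value is at least $1-\eps$ times the optimum with high probability.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $G=(V,E)$ be a connected simple graph with node set $V=[n]$, $n\ge2$, and $m$ edges. Its Spanning Tree polytope $P(G)\subseteq\RR^E$ is the convex hull of the characteristic vectors of its spanning trees. Write $E(S)$ for the set of edges with both ends in~$S$. By a theorem of Edmonds~\cite{Edmonds}, $P(G)$ is the solution set of
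\begin{subequations}
  \begin{align}
    x(E)    &= n-1,          &&\label{eq:total}\\
    x(E(S)) &\le \abs{S}-1   &&\forall S\subseteq V,\ \abs{S}\ge2, \label{eq:subtour}\\
    x_e     &\ge 0           &&\forall e\in E. \label{eq:nng}
  \end{align}
\end{subequations}
An \emph{extension} of a polytope~$K$ is a polytope which maps affinely onto~$K$. Its \emph{size} is its number of facets, and the \emph{extension complexity} of~$K$ is the least size of an extension. Wong~\cite{Wong} and Martin~\cite{Martin} gave extensions of $P(G)$ of size $O(mn)$. For the complete graph this is cubic, while the dimension is quadratic, and it was long asked whether one can do better.

Khoshkhah and Theis~\cite{KT} showed that the combinatorial lower bound of Yannakakis~\cite{Yannakakis} cannot settle the question: the support of the slack matrix of $P(K_n)$ is covered by $O(n^2\log n)$ rectangles. They start from the triples of nodes which index the classical formulation, and keep only coarse information about one of the three nodes. Their result left room for a nearly quadratic extension. This has now been ruled out by Pelleriti and Pokutta~\cite{PP}, who first showed that the covering is optimal up to a constant factor, and then that every extension has size $\Omega(n^3/\log^7 n)$. Symmetric extensions, including approximate ones, were studied by Pokutta~\cite{Pokutta}. Smaller exact formulations are known for graphs of bounded genus and for proper minor-closed classes~\cite{FHJP,AFHJW}.

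We ask whether a lossy encoding of the triples can still give a small linear program, if a small error is allowed (cf.~\cite{BFPS}). By a \emph{relaxation} of $P(G)$ we mean a polytope $K\supseteq P(G)$ whose points satisfy~\eqref{eq:total} and~\eqref{eq:nng}. Its \emph{size} is its extension complexity. Its \emph{error} is the least $\eps\ge0$ such that
\begin{equation}\label{eq:error}
  x(E(S))\le(1+\eps)(\abs{S}-1)\qquad\text{for all $x\in K$ and all $S\subseteq V$ with $\abs{S}\ge2$.}
\end{equation}
In that case $x/(1+\eps)$ lies in the forest polytope~\cite{Edmonds}. So, for all nonnegative weights, the maximum over~$K$ is at most $1+\eps$ times the maximum weight of a spanning tree.

Error $1/2$ is easy to obtain with size $O(m)$ (see the next section). We are not aware of earlier relaxations of $P(K_n)$ with size $n^{3-\Omega(1)}$ and error $o(1)$. For the Matching polytope, the exponent of the size provably grows as the error decreases~\cite{Sinha}. For spanning trees, it turns out that a polynomially small error costs hardly more than writing down the variables.

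\begin{theorem}\label{thm:main}
  For every $\gamma>0$ there is an $\eta>0$ such that, for every connected graph~$G$ with $n$ nodes and $m$ edges, $P(G)$ has a relaxation of size $2m+O(n^{1+\gamma})$ and error at most $n^{-\eta}$. The implied constant depends only on~$\gamma$, and for fixed~$\gamma$ the formulation can be constructed in polynomial time.
\end{theorem}

For complete graphs the size is $(1+o(1))\,n^2$ when $\gamma<1$. This is within a factor $2+o(1)$ of the dimension, and it is smaller than the rectangle covering number. The combinatorial lower bound then shows that an inverse polynomial is the best error one can have at this size.

\begin{corollary}\label{cor:Kn}
  For every constant $C>1$, the best error of a relaxation of $P(K_n)$ of size at most $Cn^2$ is $n^{-\Theta(1)}$ as $n\to\infty$.
\end{corollary}

Theorem~\ref{thm:main} also applies to minimization with costs $c_e\in[1,W]$. Passing to the weights $W-c_e$ shows that the value of the relaxation is at least $1-Wn^{-\eta}$ times the optimum. For arbitrary nonnegative costs, \eqref{eq:error} gives no useful guarantee, because an additive violation of~$1$ on a single large set can reduce the value to zero. Here we use a different construction, which is random but does not depend on the costs.

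\begin{theorem}\label{thm:random}
  For every connected graph~$G$ with $n$ nodes and $m$ edges, and every $\eps\in(0,1)$, there is a random relaxation~$K$ of $P(G)$ of size $2^{O(1/\eps)}\,m\log^4n$ with the following property. For every fixed $c\in\RR_+^E$, with probability at least $1-1/n$,
  \begin{equation*}
    \min_{x\in K}c^\top x\ \ge\ (1-\eps)\min_{x\in P(G)}c^\top x .
  \end{equation*}
\end{theorem}

Besides the lossy encoding of~\cite{KT}, the proofs borrow several ideas. Hash families were used in extended formulations by Kaibel, Pashkovich and Theis~\cite{KPT}. That bounded exploration suffices to estimate the weight of a spanning tree goes back to Chazelle, Rubinfeld and Trevisan~\cite{CRT}. Theorem~\ref{thm:main} uses a routing network with combining, as in the emulation of shared memory~\cite{Ranade}. It also uses the expanders of Guruswami, Umans and Vadhan~\cite{GUV}, a unique-neighbor argument as in~\cite{SS}, and the decoding of polynomials along lines~\cite{BF}. Theorem~\ref{thm:random} uses isolation by sampling~\cite{VV}, which was applied to cuts by Li and Panigrahi~\cite{LP}.

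\paragraph{Outline.}
Section~\ref{sec:basics} recalls the classical formulation and derives Corollary~\ref{cor:Kn} from Theorem~\ref{thm:main}. The formulation for Theorem~\ref{thm:main} is described in Section~\ref{sec:form} and analyzed in Section~\ref{sec:proof}. Section~\ref{sec:random} proves Theorem~\ref{thm:random}, and Section~\ref{sec:conclusion} says what remains open.

\section{The Classical Formulation and the Combinatorial Bound}\label{sec:basics}
We take $r:=n$ as the root and put $V':=V\setminus\{r\}$. All our formulations have two variables $y_{uv},y_{vu}$ for each edge $uv$, subject to
\begin{equation}\label{eq:base}
  y\ge0,\qquad x_{uv}=y_{uv}+y_{vu},\qquad y(u,V)=1\quad(u\in V'),\qquad y(r,V)=0 .
\end{equation}
Here $y(A,B)$ is the sum of the $y_{uv}$ with $u\in A$ and $v\in B$. This system has $2m$ inequalities, and it implies \eqref{eq:total} and~\eqref{eq:nng}. A spanning tree satisfies it with $y_{uv}=1$ if $v$ is the parent $\pi(u)$ of~$u$, and $y_{uv}=0$ otherwise.

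Let $\Out(S):=y(S,V\setminus S)$ and $\In(S):=y(V\setminus S,S)$. If $r\in S$, then \eqref{eq:base} implies~\eqref{eq:subtour}. For the other sets,
\begin{equation}\label{eq:out}
  x(E(S))=\abs{S}-\Out(S)\qquad(S\subseteq V').
\end{equation}
So our task is to force $\Out(S)$ to be close to~$1$. Since $\Out(S)\ge0$, inequality~\eqref{eq:error} is automatic when $\abs{S}\ge1+1/\eps$. In particular, adding $x\le1$ to~\eqref{eq:base} gives error at most~$1/2$.

\subsubsection*{The $O(mn)$ Formulation}
Wong's formulation asks, for every $w\in V'$, for a unit flow from~$w$ to~$r$ within the capacities~$y$. Any $w\in S$ then certifies that $\Out(S)\ge1$. There is one variable for each triple $(w,u,v)$ consisting of a commodity~$w$ and an arc $(u,v)$.

\subsubsection*{Very Small Errors}
For the complete graph, let $M(S,T):=\abs{S}-1-\abs{T\cap E(S)}$, where $2\le\abs{S}\le n-1$ and $T$ is a spanning tree. The \emph{rectangle covering number} of~$M$ is the least number of submatrices without zeros which cover all nonzero entries. It is $\Omega(n^2\log n)$ by \cite[first version, Corollary~5.1]{PP}. The following thresholding argument makes this bound tolerate a small error.

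\begin{lemma}\label{lem:robust}
  If $P(K_n)$ has a relaxation of size~$N$ and error $\eps<1/(2n^2(N+1)^2)$, then the rectangle covering number of~$M$ is at most $N+1$.
\end{lemma}
\begin{proof}
  By Farkas' lemma, the slack of each inequality~\eqref{eq:error} is a nonnegative combination of the constant~$1$ and the $N$ facet slacks of the extension. Evaluating at preimages of the trees gives
  \begin{equation*}
    M(S,T)+\eps(\abs{S}-1)=\sum_{i=0}^{N}\lambda_i(S)\,\mu_i(T),\qquad \lambda_i,\mu_i\ge0 .
  \end{equation*}
  Discard zero terms and scale so that $\max\lambda_i=1$. The left side is at most $2n$, so $\mu_i\le2n$. Let $\theta:=1/(N+1)$ and consider the rectangles $\{\lambda_i\ge\theta/(2n)\}\times\{\mu_i\ge\theta\}$. If $M(S,T)\ge1$, then some term is at least~$\theta$, and $(S,T)$ lies in the corresponding rectangle. If $M(S,T)=0$, then the sum is at most $\eps n<\theta^2/(2n)$, and $(S,T)$ lies in none of them.
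\end{proof}

Thus, for large~$n$, size at most $Cn^2$ forces error $\Omega(n^{-6})$. Together with Theorem~\ref{thm:main} for $\gamma=1/2$, this gives Corollary~\ref{cor:Kn}.

\section{A Compressed Formulation}\label{sec:form}
As only small sets matter, each commodity needs to travel only a short way towards the root. On a short path, nodes can be told apart by short fingerprints. So each commodity can flow in a small graph whose nodes are fingerprints.

The difficulty lies in the capacities. Commodity~$w$ has to compare its flow with the $y$-variables of a node~$u$ of which it knows only the fingerprint, and we cannot afford one inequality for each pair $(w,u)$. Instead, the request is passed from~$w$ to~$u$ through a network of shared cells, following an address of~$u$ one digit at a time. The addresses are chosen so that no cell is crowded. The fingerprints are chosen so that a few linear constraints detect a request which takes a wrong turn.

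Fix an integer $d\ge2$. Until the end of Section~\ref{sec:proof}, implied constants may depend on~$d$. Let $b:=\lceil n^{1/d}\rceil$, let $p$ be a prime with $b^{1+1/d}\le p\le2b^{1+1/d}$, and let $\FF$ be the field with~$p$ elements. Put
\begin{equation*}
  k:=\lceil\log_2(d+1)\rceil,\qquad \rho:=2k,\qquad
  \delta:=\frac{\rho}{p-1},\qquad \kappa:=\frac{2d^2(d+1)\,b}{p}.
\end{equation*}
Both $b\delta$ and~$\kappa$ are $O(n^{-1/d^2})$. We assume that $n$ is so large that $\kappa<1$. The symbol $\Avg$ denotes a uniform average over a finite set, so an average of variables is a linear expression.

\subsubsection*{Addresses and Fingerprints}
Since $p^d\ge n$, we can give the nodes $u\in V'$ distinct polynomials $f_u\in\FF[X]$ of degree less than~$d$. Fix an irreducible polynomial $I\in\FF[X]$ of degree~$d$, and let
\begin{equation*}
  f_{u,i}:=f_u^{\,b^{i-1}}\bmod I=\sum_{l=0}^{d-1}c_{u,i,l}X^l\qquad(i=1,\dots,d+1).
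\end{equation*}
The \emph{$j$-address} of~$u$ under the \emph{seed} $s\in\FF$ is $(f_{u,1}(s),\dots,f_{u,j}(s))\in\FF^j$. The $0$-address is the empty sequence.

We pack all address digits of~$u$ into one multilinear polynomial in $\rho$ variables. Let $\mathrm{bin}(l)=(l_0,\dots,l_{k-1})$ denote the binary digits of~$l$. Let $\chi_i$ be the multilinear polynomial in $k$ variables which is~$1$ at $\mathrm{bin}(i-1)$ and~$0$ elsewhere on $\{0,1\}^k$. Define
\begin{equation*}
  F_u(X',X_0,\dots,X_{k-1}):=\sum_{i=1}^{d+1}\sum_{l=0}^{d-1}c_{u,i,l}\;\chi_i(X')\,X_0^{l_0}\cdots X_{k-1}^{l_{k-1}} .
\end{equation*}
The points $\beta_{i,s}:=(\mathrm{bin}(i-1),s,s^2,s^4,\dots,s^{2^{k-1}})\in\FF^\rho$ do not depend on~$u$, and
\begin{equation}\label{eq:digit}
  F_u(\beta_{i,s})=f_{u,i}(s).
\end{equation}
For $\alpha\in\FF^\rho$, the \emph{fingerprint} of $u\in V'$ is $h_\alpha(u):=F_u(\alpha)$. The root gets a special symbol, $h_\alpha(r):=*$. The polynomials $F_u$ are distinct, because $f_{u,1}=f_u$, and they have degree at most~$\rho$. By the Schwartz--Zippel lemma,
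\begin{equation}\label{eq:collision}
  \Pr\nolimits_\alpha\bigl[h_\alpha(u)=h_\alpha(v)\bigr]\le\delta\qquad(u\ne v).
\end{equation}

\subsubsection*{Tables and Tests}
A \emph{table} is an array of nonnegative variables $Z(\alpha,\phi,\psi)$, indexed by $\alpha\in\FF^\rho$, $\phi\in\FF$ and $\psi\in\FF\cup\{*\}$, with the constraint that
\begin{equation*}
  \abs{Z}:=\sum_{\phi,\psi}Z(\alpha,\phi,\psi)
\end{equation*}
has the same value for all~$\alpha$. The intended values are as follows. Given a spanning tree and a set $U\subseteq V'$, let $Z[U](\alpha,\phi,\psi)$ be the number of $u\in U$ with $h_\alpha(u)=\phi$ and $h_\alpha(\pi(u))=\psi$. This is a table with $\abs{Z[U]}=\abs{U}$. Inequalities between arrays are meant entrywise.

Let $\beta\in\FF^\rho$ and $t\in\FF$. The \emph{$(\beta,t)$-test} for a table~$Z$ is the following system. It has a variable $\nu(e,Q)\ge0$ for each $e\in\FF^\rho$ and each polynomial $Q\in\FF[X]$ of degree at most~$\rho$ with $Q(0)=t$. Its equations are
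\begin{equation}\label{eq:test}
  \sum_\psi Z(\beta+\tau e,\phi,\psi)=\sum_{Q\colon Q(\tau)=\phi}\nu(e,Q)
  \qquad(e\in\FF^\rho,\ \tau\in\FF\setminus\{0\},\ \phi\in\FF).
\end{equation}
Every test that we impose has its own $p^{2\rho}$ variables~$\nu$.

\subsubsection*{The Network}
The \emph{$0$-blocks} are the one-element subsets of~$V'$. For $1\le j\le d+1$, the \emph{$j$-blocks} are obtained by cutting $V'=[n-1]$ into consecutive intervals of length $b^{j-1}$, the last of which may be shorter. For $j\le d$, each $j$-block lies in a unique $(j+1)$-block. The only $(d+1)$-block is~$V'$.

A \emph{cell of level~$j$} is a triple $C=(s,B,a)$ of a seed~$s$, a $j$-block~$B$, and a sequence $a\in\FF^j$. For $j\le d$ and $t\in\FF$, its \emph{successor} is $C{\cdot}t:=(s,B',(a,t))$, where $B'$ is the $(j+1)$-block containing~$B$. We write $C(s,w)$ for the cell of level~$0$ with seed~$s$ and block~$\{w\}$.

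Every cell~$C$ has a table $Z_C$, with
\begin{equation}\label{eq:load}
  \abs{Z_C}\le b .
\end{equation}
A cell $C=(s,B,a)$ of level $j\le d$ also has tables $Z_{C,t}$ for $t\in\FF$, with
\begin{equation}\label{eq:split}
  Z_C=\sum_{t\in\FF}Z_{C,t},\qquad Z_{C,t}\le Z_{C\cdot t},\qquad
  \text{$Z_{C,t}$ satisfies the $(\beta_{j+1,s},t)$-test.}
\end{equation}
A cell $C=(s,V',a)$ of level $d+1$ has a table $Y_{C,u}$ for each node $u\in V'$ whose $(d+1)$-address under~$s$ is~$a$, with
\begin{equation}\label{eq:top}
  Z_C=\sum_uY_{C,u},\qquad
  Y_{C,u}(\alpha,\phi,\psi)\le
  \begin{cases}
    y\bigl(u,h_\alpha^{-1}(\psi)\bigr)&\text{if $\phi=h_\alpha(u)$,}\\
    0&\text{otherwise.}
  \end{cases}
\end{equation}

\subsubsection*{The Flows}
Each $w\in V'$ has an array of nonnegative variables $g_w(\alpha,\phi,\psi)$, with the same index set as a table. For fixed~$\alpha$ we view it as a flow on the node set $\FF\cup\{*\}$, and we write $\partial g_w(\alpha,\phi)$ for its outflow minus its inflow at~$\phi$. We require
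\begin{subequations}\label{eq:flow}
  \begin{align}
    \Avg_\alpha\,\partial g_w(\alpha,h_\alpha(w))&\ge1-b\delta,\label{eq:source}\\
    \partial g_w(\alpha,\phi)&\ge-1/b\qquad(\alpha\in\FF^\rho,\ \phi\in\FF),\label{eq:leak}\\
    (1-\kappa)\,g_w&\le\Avg_s\,Z_{C(s,w)}.\label{eq:cap}
  \end{align}
\end{subequations}

The formulation consists of \eqref{eq:base} and \eqref{eq:load}--\eqref{eq:flow}. All its variables are bounded. We let $K$ be its projection onto the $x$-variables.

To count the inequalities, note that for $j\ge1$ there are at most $b^{d+1-j}$ $j$-blocks. So there are at most $p^{d+1}$ cells for each seed and level, and $O(p^{d+3})$ tables and flow arrays in all. Each of these has $O(p^{\rho+2})$ entries and at most one test. Apart from $y\ge0$, the number of inequalities is therefore
\begin{equation}\label{eq:size}
  O\bigl(p^{d+3+2\rho}\bigr)=O\bigl(n^{(1+1/d)(1+(3+2\rho)/d)}\bigr).
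\end{equation}
The exponent of~$n$ tends to~$1$ as $d\to\infty$, since $\rho$ is logarithmic in~$d$.

\section{Proof of Correctness}\label{sec:proof}
We first bound the error, and then show that every spanning tree is feasible. A feasible table need not be a combination of the intended tables $Z[U]$. We therefore measure how much of a node $u\in V'$ a table appears to contain:
\begin{equation*}
  \langle Z\rangle_u:=\Avg_\alpha\sum_\psi Z(\alpha,h_\alpha(u),\psi).
\end{equation*}

\begin{lemma}[Line Lemma]\label{lem:line}
  If a table $Z$ satisfies the $(\beta,t)$-test and $F_u(\beta)\ne t$, then $\langle Z\rangle_u\le\delta\abs{Z}$.
\end{lemma}
\begin{proof}
  Summing~\eqref{eq:test} over~$\phi$ gives $\sum_Q\nu(e,Q)=\abs{Z}$ for every~$e$. If $e\in\FF^\rho$ and $\tau\in\FF\setminus\{0\}$ are uniform and independent, then $\beta+\tau e$ is uniform in~$\FF^\rho$. Hence
  \begin{equation*}
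    \langle Z\rangle_u=\Avg_e\sum_Q\nu(e,Q)\,\Pr\nolimits_\tau\bigl[Q(\tau)=F_u(\beta+\tau e)\bigr].
  \end{equation*}
  The polynomials $Q(X)$ and $F_u(\beta+Xe)$ have degree at most~$\rho$, and they differ at $X=0$. So they agree on at most $\rho$ of the $p-1$ values of~$\tau$.
\end{proof}

\begin{lemma}\label{lem:sound}
  Every $x\in K$ satisfies~\eqref{eq:error} with $\eps:=\kappa+1/b+(2d+5)\,b\delta$.
\end{lemma}
\begin{proof}
  Fix a feasible solution, a set $S\subseteq V'$ with $\abs{S}\ge2$, and a node $w\in S$. By~\eqref{eq:out}, we have to show that $\Out(S)\ge1-\eps(\abs{S}-1)$. For $u\in S$ and a nonnegative array~$Z$, let
  \begin{equation*}
    \Lambda_u(Z):=\Avg_\alpha\sum_{\psi\notin h_\alpha(S)}Z(\alpha,h_\alpha(u),\psi).
  \end{equation*}
  This is linear and monotone in~$Z$, and $\Lambda_u(Z)\le\langle Z\rangle_u$ for every table~$Z$.

  We claim that, for every $u\in S$ and every seed~$s$,
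  \begin{equation}\label{eq:lookup}
    \Lambda_u(Z_{C(s,w)})\le y(u,V\setminus S)+(d+2)\,b\delta .
  \end{equation}
  Follow the address of~$u$: let $C_0:=C(s,w)$ and $C_{j+1}:=C_j{\cdot}t_j$, where $t_j:=f_{u,j+1}(s)$ for $j=0,\dots,d$. By~\eqref{eq:digit}, the Line Lemma applies to $Z_{C_j,t}$ for every $t\ne t_j$. With \eqref{eq:load} and~\eqref{eq:split}, this gives
  \begin{equation*}
    \Lambda_u(Z_{C_j})\le\Lambda_u(Z_{C_j,t_j})+\delta\sum_{t\ne t_j}\abs{Z_{C_j,t}}\le\Lambda_u(Z_{C_{j+1}})+b\delta .
  \end{equation*}
  The last cell $C:=C_{d+1}$ carries the $(d+1)$-address of~$u$. For $v\ne u$, a table $Y_{C,v}$ vanishes unless $\phi=h_\alpha(v)$, so $\langle Y_{C,v}\rangle_u\le\delta\abs{Y_{C,v}}$ by~\eqref{eq:collision}. Hence
  \begin{equation*}
    \Lambda_u(Z_C)\le\Lambda_u(Y_{C,u})+b\delta .
  \end{equation*}
  A node whose fingerprint is not in $h_\alpha(S)$ is not in~$S$. So \eqref{eq:top} gives $\Lambda_u(Y_{C,u})\le y(u,V\setminus S)$, and \eqref{eq:lookup} follows.

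  Average~\eqref{eq:lookup} over~$s$, apply~\eqref{eq:cap}, and sum over $u\in S$. The result is
  \begin{equation*}
    (1-\kappa)\sum_{u\in S}\Lambda_u(g_w)\le\Out(S)+(d+2)\,b\delta\abs{S}.
  \end{equation*}
  On the other hand, the flow leaving $h_\alpha(S)\subseteq\FF$ is at least the net outflow of that set. By \eqref{eq:source} and~\eqref{eq:leak},
  \begin{equation*}
    \sum_{u\in S}\Lambda_u(g_w)
    \ge\Avg_\alpha\sum_{\substack{\phi\in h_\alpha(S)\\ \psi\notin h_\alpha(S)}}g_w(\alpha,\phi,\psi)
    \ge\Avg_\alpha\sum_{\phi\in h_\alpha(S)}\partial g_w(\alpha,\phi)
    \ge1-b\delta-\frac{\abs{S}-1}{b}.
  \end{equation*}
  Combining the two estimates, we obtain
  \begin{equation*}
    \Out(S)\ge1-\kappa-b\delta-\frac{\abs{S}-1}{b}-(d+2)\,b\delta\abs{S}.
  \end{equation*}
  The lemma follows because $1\le\abs{S}-1$ and $\abs{S}\le2(\abs{S}-1)$.
\end{proof}

We turn to feasibility. The constraint that needs an argument is~\eqref{eq:load}, since the tree is arbitrary while the addresses are fixed. We use the following theorem, stated in our notation.

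\begin{theorem}[Guruswami, Umans, Vadhan {\cite[Theorem~3.3]{GUV}}]\label{thm:GUV}
  Let $1\le j\le d+1$ and $U\subseteq V'$ with $\abs{U}\le b^j$. Then
  \begin{equation*}
    \bigl|\bigl\{(s,f_{u,1}(s),\dots,f_{u,j}(s)) \bigm| u\in U,\ s\in\FF\bigr\}\bigr|
    \ge\bigl(p-(d-1)(b-1)j\bigr)\abs{U}.
  \end{equation*}
\end{theorem}

\begin{lemma}\label{lem:own}
  Let $j$ and $U$ be as in Theorem~\ref{thm:GUV}. One can give each $u\in U$ a set $\Sigma(u)$ of at least $p-2d^2b$ seeds such that distinct $u,v\in U$ have distinct $j$-addresses under every $s\in\Sigma(u)\cap\Sigma(v)$.
\end{lemma}
\begin{proof}
  We use induction on~$\abs{U}$, the case $U=\emptyset$ being trivial. Among the tuples in Theorem~\ref{thm:GUV}, let $N_1$ arise from exactly one pair $(u,s)$, and let $N_2$ arise from several. Then $N_1+2N_2\le p\abs{U}$ and $N_1+N_2\ge(p-d^2b)\abs{U}$, so $N_1\ge(p-2d^2b)\abs{U}$. Hence there is a $u\in U$ which, for at least $p-2d^2b$ seeds, shares its $j$-address with no other node of~$U$. Let $\Sigma(u)$ be the set of these seeds, and apply the induction hypothesis to $U\setminus\{u\}$.
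\end{proof}

\begin{lemma}\label{lem:complete}
  $P(G)\subseteq K$.
\end{lemma}
\begin{proof}
  Fix a spanning tree, with $x$, $y$ and~$\pi$ as in Section~\ref{sec:basics}, and put $\pi(r):=r$. For $w\in V'$ let
  \begin{equation*}
    A(w):=\{w,\pi(w),\dots,\pi^{b-1}(w)\}\setminus\{r\}.
  \end{equation*}
  For $1\le j\le d+1$ and a $j$-block~$B$, the set $\bigcup_{w\in B}A(w)$ has at most $b^j$ elements. Lemma~\ref{lem:own} gives sets of seeds $\Sigma_{j,B}(u)$ for its elements. Let $A_s(w)$ be the set of those $u\in A(w)$ for which $s\in\Sigma_{j,B}(u)$ holds for all $j=1,\dots,d+1$, with $B$ the $j$-block containing~$w$. Each level excludes at most $2d^2b$ seeds. So every $u\in A(w)$ lies in $A_s(w)$ for at least $(1-\kappa)p$ seeds, and therefore
  \begin{equation}\label{eq:most}
    (1-\kappa)\,Z[A(w)]\le\Avg_s\,Z[A_s(w)].
  \end{equation}

  We fill in the tables first. For a cell $C=(s,B,a)$ of level~$j$, let $U_C$ be the set of nodes in $\bigcup_{w\in B}A_s(w)$ whose $j$-address under~$s$ is~$a$, and put $Z_C:=Z[U_C]$. We have $U_{C(s,w)}=A_s(w)$ on level~$0$, and $\abs{U_C}\le1$ on all other levels by the choice of the sets $\Sigma_{j,B}$. Thus \eqref{eq:load} holds.

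  For $j\le d$, let $U_{C,t}:=\{u\in U_C\mid f_{u,j+1}(s)=t\}$ and $Z_{C,t}:=Z[U_{C,t}]$. The sets $U_{C,t}$ partition~$U_C$, and $U_{C,t}\subseteq U_{C\cdot t}$. To satisfy the test, let $\nu(e,Q)$ be the number of $u\in U_{C,t}$ for which $F_u(\beta_{j+1,s}+Xe)$ is the polynomial~$Q$. By~\eqref{eq:digit}, all these polynomials have constant term~$t$, so \eqref{eq:test} holds. This proves~\eqref{eq:split}. On level $d+1$, the tables $Y_{C,u}:=Z[U_C\cap\{u\}]$ satisfy~\eqref{eq:top}, because $y_{u\pi(u)}=1$.

  It remains to define the flows. Fix $w$ and~$\alpha$, and write $u_i:=\pi^i(w)$. Call $i\in[b]$ \emph{fresh} if $u_i=r$, or if $h_\alpha(u_i)$ differs from all of $h_\alpha(u_0),\dots,h_\alpha(u_{i-1})$. For each fresh~$i$, send $1/b$ units along the tree path from~$w$ to~$u_i$. Let $g_w(\alpha,\phi,\psi)$ be the total amount on arcs whose tail has fingerprint~$\phi$ and whose head has fingerprint~$\psi$.

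  Only the arcs $(u,\pi(u))$ with $u\in A(w)$ are used, each with at most one unit. So $g_w\le Z[A(w)]$, and \eqref{eq:most} gives~\eqref{eq:cap}. For each $\phi\in\FF$, at most one of the paths ends in a node with fingerprint~$\phi$, which gives~\eqref{eq:leak}. None of them ends in a node with fingerprint $h_\alpha(w)$, so $\partial g_w(\alpha,h_\alpha(w))$ is the fraction of indices which are fresh. Finally, if $u_i\ne r$, then $u_0,\dots,u_i$ are distinct, and by~\eqref{eq:collision} the index~$i$ is fresh for all but a fraction of at most $b\delta$ of the~$\alpha$. This gives~\eqref{eq:source}.
\end{proof}

Given~$\gamma$, choose~$d$ so that the exponent of~$n$ in~\eqref{eq:size} is at most $1+\gamma$, and let $\eta:=1/(2d^2)$. By Lemmas \ref{lem:sound} and~\ref{lem:complete}, $K$ is a relaxation with error $O(n^{-1/d^2})$, which is at most $n^{-\eta}$ for large~$n$. For the finitely many other values of~$n$ we use Wong's formulation. The prime~$p$ and the polynomial~$I$ can be found by exhaustive search in time polynomial in~$n$, and everything else is explicit. Theorem~\ref{thm:main} is proved.

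\section{A Random Formulation for Arbitrary Costs}\label{sec:random}
For minimization, large sets matter as much as small ones. In return, we have two advantages. A fixed cost vector involves fewer than $2n$ sets, and it will suffice to bound $\Out(S)$ plus a small multiple of $\In(S)$ from below. The latter allows a commodity to get rid of its flow by sending small portions \emph{down} the tree.

Let $J:=\lceil3/\eps\rceil$ and $L:=\lceil\log_2n\rceil$, and let $q$ be a prime with $J^22^{J+1}L\le q\le J^22^{J+2}L$. For a node $v\in V'$ with binary digits $v_0,\dots,v_{L-1}$ and for $s\in\FF_q$, define the \emph{color} $\sigma_s(v):=\sum_iv_is^i\in\FF_q$. Two distinct nodes have the same color for fewer than $L$ values of~$s$.

With a nonempty set $H\subseteq V'$ we associate the following system. For each pair $(s,a)\in\FF_q^2$ it has a flow $g^{s,a}$ on the $2m$ arcs of~$G$, with net outflow $\partial g^{s,a}(v)$ at the node~$v$, and
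\begin{subequations}\label{eq:hub}
  \begin{align}
    0\le g^{s,a}_{uv}&\le y_{uv}+\tfrac2J\,y_{vu}&&\text{for all arcs $(u,v)$,}\label{eq:hub:cap}\\
    \partial g^{s,a}(v)&=0&&\text{for all $v\in V'\setminus H$,}\label{eq:hub:cons}\\
    \Avg_s\,\partial g^{s,\sigma_s(w)}(w)&\ge1-\tfrac1J&&\text{for all $w\in H$.}\label{eq:hub:src}
  \end{align}
\end{subequations}
These are $O(q^2m)$ inequalities.

\begin{lemma}\label{lem:hub:sound}
  If \eqref{eq:hub} holds and $S\subseteq V'$ satisfies $\abs{S\cap H}=1$, then $\Out(S)+\frac2J\In(S)\ge1-\frac1J$.
\end{lemma}
\begin{proof}
  Let $S\cap H=\{w\}$. By~\eqref{eq:hub:cons}, $\partial g^{s,a}(w)$ is the net flow out of~$S$. By~\eqref{eq:hub:cap}, this is at most $\Out(S)+\frac2J\In(S)$. Now apply~\eqref{eq:hub:src}.
\end{proof}

\begin{lemma}\label{lem:hub:complete}
  For every spanning tree and every nonempty $H\subseteq V'$, the system~\eqref{eq:hub} has a solution.
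\end{lemma}
\begin{proof}
  We build a binary tree~$\mathcal B$ with leaf set~$H$ by processing the spanning tree from its leaves to~$r$. At a node~$v$, collect the binary trees handed up by the children of~$v$, together with the single leaf~$v$ if $v\in H$. If there are any, join them two at a time under new vertices located at~$v$, and hand the result up. At the end, give the root of~$\mathcal B$ an extra edge leading up to~$r$. Each edge of~$\mathcal B$ stands for a possibly empty upward path in the spanning tree. These paths are edge-disjoint, because at most one tree is handed up along each edge.

  The \emph{descent} from an inner vertex of~$\mathcal B$ takes one step to the left child and then steps to right children until it reaches a leaf. The descent from a leaf is empty. Distinct descents are edge-disjoint: from any edge of a descent, we recover its start by walking up to the first left edge.

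  For $w\in H$, let $w=z_0,z_1,\dots$ be the path from~$w$ to the root of~$\mathcal B$, and let $R(w)$ consist of those of $z_0,\dots,z_J$ which exist. We define a unit flow out of~$w$ in $J$ portions of size $1/J$. If $z_i$ exists, the $i$th portion goes up to~$z_i$, down to the child of~$z_i$ other than $z_{i-1}$, and then along the descent from that child. It ends in a node of $H\setminus\{w\}$, which we call a \emph{sink} of~$w$. If $z_i$ does not exist, the $i$th portion goes up to~$r$.

  Suppose that we add up these flows for a set of nodes~$w$ whose sets $R(w)$ are pairwise disjoint. The edge above a vertex~$z$ is used upwards only by a node~$w$ with $z\in R(w)$, so it carries at most~$1$ upwards. Downwards, an edge can be used in two ways: as the step from some~$z_i$ to a child, or as part of the descent from a child of some~$z_i$. In either case the edge determines the vertex~$z_i$, and hence $w$ and~$i$. So it carries at most $2/J$ downwards. Thus the sum satisfies~\eqref{eq:hub:cap}.

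  Call $w'\in H\setminus\{w\}$ a \emph{rival} of~$w$ if $w'$ is a sink of~$w$ or $R(w')\cap R(w)\ne\emptyset$. Each of $z_1,\dots,z_J$ has at most $2^J$ leaves within $J$ levels below it. So $w$ has at most $J2^J+J\le J2^{J+1}$ rivals. Call $w$ \emph{active} for~$s$ if no rival of~$w$ has the color $\sigma_s(w)$. By the choice of~$q$, each $w$ is active for a fraction of at least $1-1/J$ of the values of~$s$.

  Let $g^{s,a}$ be the sum of the flows of the nodes of color~$a$ which are active for~$s$. Their sets $R(w)$ are pairwise disjoint, so \eqref{eq:hub:cap} holds. All portions start in~$H$ and end in $H\cup\{r\}$, so \eqref{eq:hub:cons} holds. None of the sinks has color~$a$. Hence a node of~$H$ of color~$a$ has net outflow~$1$ if it is active and~$0$ otherwise, which gives~\eqref{eq:hub:src}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
  For each $i=1,\dots,L+1$, draw $\lceil24\ln n\rceil$ independent sets $H\subseteq V'$, including each node independently with probability $2^{-i}$. Impose~\eqref{eq:base} together with a copy of~\eqref{eq:hub} for each nonempty set drawn, and let $K$ be the projection onto the $x$-variables. By Lemma~\ref{lem:hub:complete}, $K$ is always a relaxation. Its size is $O(q^2m\log^2n)=2^{O(1/\eps)}\,m\log^4n$.

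  Fix $c\ge0$. For $t\ge0$, let $\mathcal P_t$ be the partition of~$V$ into the components formed by the edges of cost at most~$t$, and let $E_t$ be the set of edges between different parts. The parts of all these partitions form a laminar family of fewer than $2n$ sets.

  Let $S\subseteq V'$ be one of them, and choose~$i$ with $\frac14<2^{-i}\abs{S}\le\frac12$. A set~$H$ drawn with this~$i$ satisfies $\abs{S\cap H}=1$ with probability at least $2^{-i}\abs{S}\,(1-2^{-i}\abs{S})\ge\frac18$. The probability that none of the sets does is at most $n^{-3}$. Therefore, with probability at least $1-2/n^2\ge1-1/n$, Lemma~\ref{lem:hub:sound} applies to every part which does not contain~$r$, for all~$t$.

  Assume that this happens, and let $x\in K$. An arc between different parts of $\mathcal P_t$ leaves one part and enters one part. Summing the inequality of Lemma~\ref{lem:hub:sound} over the parts not containing~$r$ thus gives
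  \begin{equation*}
    \bigl(1+\tfrac2J\bigr)\,x(E_t)\ge\bigl(1-\tfrac1J\bigr)\bigl(\abs{\mathcal P_t}-1\bigr).
  \end{equation*}
  Every edge of $E_t$ costs more than~$t$, so
  \begin{equation*}
    c^\top x\ge\int_0^\infty x(E_t)\,dt\ge\frac{J-1}{J+2}\int_0^\infty\bigl(\abs{\mathcal P_t}-1\bigr)\,dt .
  \end{equation*}
  The tree found by Kruskal's algorithm has exactly $\abs{\mathcal P_t}-1$ edges of cost more than~$t$, so the last integral is the minimum cost of a spanning tree. Finally, $(J-1)/(J+2)\ge1-3/J\ge1-\eps$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
An exact formulation of $P(K_n)$ needs nearly $n^3$ inequalities, and a covering of the support of its slack matrix needs $\Theta(n^2\log n)$ rectangles. Once a polynomially small error in the subtour inequalities is allowed, the dimension bound $\Omega(n^2)$ is the right one. Corollary~\ref{cor:Kn} leaves a wide gap in the exponent of that error, which we have not tried to optimize.

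Our result for Minimum Spanning Tree with arbitrary nonnegative costs is weaker in two respects. The guarantee of Theorem~\ref{thm:random} holds for each cost vector with high probability, and not for all cost vectors at once. Moreover, the size depends exponentially on $1/\eps$. We do not know whether either restriction is necessary. In particular, we leave open whether a single relaxation of $P(K_n)$ of size $n^{3-\Omega(1)}$ can approximate the minimum within a constant factor for all nonnegative costs.

\end{document}
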